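Claude

*Autonomous unpublished manuscript*

MINIMAX $L_1$-RATES FOR REGRESSION WITH ARBITRARILY DEPENDENT ERRORS UNDER MONOTONE AND MULTI-PASS DESIGNS

**Abstract.** An $m$-times differentiable function with known boundary values and a given bound on the $L_1$-norm of its $m$-th derivative is measured $n$ times. The errors are independent of the design and have bounded average second moment, but are otherwise arbitrary. For independent uniform design points, Gajek and Kałuszka (1992) bounded the $L_1$-risk without restricting the dependence of the errors. We determine how far such bounds extend to designs which cross the interval from left to right at most $\ell$ times, randomization and repeated points being allowed. The minimax risk over all such designs and all estimators is found up to constants, for every $\ell$ and every derivative of order less than $m$. One monotone pass already permits consistent estimation. Its optimal rate is $\log\log n/\log n$ for every $m$, and is attained by a random Cantor-type staircase. The classical rate $n^{-m/(2m+1)}$ is attainable if and only if $\ell$ is at least of order $n^{2m/(2m+1)}$.

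*Key words and phrases:* Nonparametric regression, dependent errors, restricted randomization, monotone design, minimax lower bounds.

## 1. Introduction

Suppose that a response curve $r(t)$, $0\le t\le1$, is to be recovered from $n$ consecutive readings of an instrument, and that the state of the system at both ends of the range is known. The instrument may drift, oscillate or repeat its mistakes. The usual protection is to visit the values of $t$ in random order.

Often this cannot be done. The elongation of a specimen which deforms permanently can only increase, and so can the amount of a reagent added to a solution. To return to a smaller $t$ one has to restart the experiment. We ask what can be learned from one such run, and how many runs are as good as complete randomization.

Consider the model
$$Y_i=r(T_i)+\epsilon_i,\qquad i=1,\dots,n.$$
Let $\mathcal R^m(L,S)$, $m\ge1$, be the class of functions on $[0,1]$ with a bounded $m$-th derivative such that
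$$r^{(q)}(0)=r^{(q)}(1)=0\quad(0\le q\le m),\qquad \sup|r|\le L,\qquad \|r^{(m)}\|_1\le S.$$
The design $T=(T_1,\dots,T_n)\in[0,1]^n$ is a function of a random element $U$ chosen by the statistician, and an estimator is a measurable function of $(U,Y)$. The errors are independent of $U$, and their unknown joint law is subject only to
$$E\sum_{i=1}^n\epsilon_i^2\le n\sigma^2. \tag{1.1}$$
In particular, the errors may be any fixed sequence with mean square at most $\sigma^2$.

Gajek and Kałuszka (1992) studied this class with independent uniform $T_i$ and centred errors with covariances $\sigma_{ij}$. Their bound for the minimum $L_1$-penalized distance estimator involves the errors only through $\sum\sigma_{ii}$ and $\sum_{i<j}\sigma_{ij}$. If (1.1) holds and $\sum_{i<j}\sigma_{ij}\le0$, it gives the rate $n^{-(m-q)/(2m+1)}$ for $r^{(q)}$, which is the classical rate of Stone (1982). (This exponent results from substituting the smoothing parameter of their Corollary 2.1 into their Theorem 2.1. The exponent printed in that corollary omits the order of the derivative.) Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) showed, in various settings with independent design points, that dependence of the errors affects the level of $r$ rather than its shape. For an ordered equispaced design, long memory slows the rate itself (Hall and Hart (1990), Wang (1996)).

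In experimental design, the minimaxity of complete randomization was studied by Wu (1981) and Li (1983). Coster and Cheng (1988) constructed run orders with few level changes which resist polynomial trends. Minimax schedules for switching between two treatments with carryover effects are treated by Bojinov et al. (2023) and Hu (2026). We know of no earlier result on estimating a curve from a monotone design under (1.1) alone.

Call $T$ an *$\ell$-pass design* if, almost surely, $T_{i+1}<T_i$ for at most $\ell-1$ indices $i$. Ties are allowed. Such a design satisfies
$$V(T):=\sum_{i<n}|T_{i+1}-T_i|\le2\ell. \tag{1.2}$$
An independent uniform sample makes $(n+1)/2$ passes on average. If the same sample is visited in increasing order, no estimator is uniformly consistent, and the same is true of every nonrandom design (Proposition 2.1). Nevertheless, a suitably randomized single pass does give consistency.

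The reason is as follows. A sequence satisfying (1.1) has about $\log n$ time scales and cannot fluctuate strongly on all of them. If the design moves from $a$ to $b$ at a random moment, each time scale gives a separate measurement of $r(b)-r(a)$. A monotone design cannot move from $a$ to $b$ twice. It can, however, make a move which looks like one jump on coarse time scales and like two half-jumps on finer ones. Iterating this, we share the time scales among the roughly $\log\log n$ scales of $t$ which matter. Each of these receives $p\asymp\log n/\log\log n$ time scales, and the total error is of order $\sigma/p$. The lower bound shows that no design does better in order.

The use of a random moment against fluctuations on many scales goes back to Drucker (2013) and Qiao and Valiant (2019), who applied it to prediction. The multiscale Gaussian errors in our lower bound are modelled on those which Dekel et al. (2014) used for bandits with switching costs. What is added here is the interplay between the scales of time and of $t$, which produces both the nested design and the matching bound.

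## 2. The main result

For $0\le q\le m-1$ put
$$\mathcal M_q(n,\ell)=\inf_{T,\hat r_q}\ \sup_{r,\epsilon}\ E\|\hat r_q-r^{(q)}\|_1 .$$
The infimum is over $\ell$-pass designs and all estimators. The supremum is over $r\in\mathcal R^m(L,S)$ and all error laws satisfying (1.1). Let
$$\ell_n=n^{2m/(2m+1)},\qquad \Lambda=\log(e+\ell_n/\ell),$$
and define
$$\rho_0=n^{-m/(2m+1)}+\frac{\log(\ell\log n)}{\sqrt\ell\,\log n},\qquad
\rho_q=\Big(n^{-m/(2m+1)}+\frac1{\sqrt\ell\,\Lambda}\Big)^{1-q/m}\quad(q\ge1).$$

**THEOREM 2.1.** *There are positive constants $c$, $C$, $n_0$, depending only on $m,L,S,\sigma$, such that for all $n\ge n_0$, $1\le\ell\le n$ and $0\le q\le m-1$,*
$$c\rho_q\le\mathcal M_q(n,\ell)\le C\rho_q .$$
*The upper bound is attained by estimators linear in $Y$. The lower bound remains true if all designs satisfying* (1.2) *are admitted and the errors are restricted to centred Gaussian vectors satisfying* (1.1) *and $\sum_i\epsilon_i=0$.*

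Errors of the last kind have $\sum_{i<j}\sigma_{ij}\le0$. Thus the lower bound applies in the very case where Gajek and Kałuszka obtain the classical rate.

**PROOF.** Throughout, $n$ is large and $c,C$ may change from line to line.

*Step 1. Random staircases.* Let $N=\lfloor n/\ell\rfloor$, so that $\ell N\ge n/2$. Cut the first $\ell N$ indices into $\ell$ consecutive segments of length $N$, and put $T_i=1$ for the remaining indices. Each segment will be one pass.

In each segment choose a window of $M\le N/2$ consecutive indices, uniformly among the $N-M+1$ possible positions. Put $T_i=0$ to the left of the window and $T_i=1$ to its right. The window is filled recursively.

A *task of level $j$* is a block of $5^j$ consecutive indices together with an interval $[a,b]$. At level $0$ put $T_i=a$. At level $j\ge1$ cut the block into five equal consecutive parts $B_1,\dots,B_5$. Put $T_i=a$ on $B_1$ and $T_i=b$ on $B_5$, and perform one of two operations.

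- *Split.* Put $T_i=(a+b)/2$ on $B_3$. Create tasks on $B_2$ and $B_4$ with the left and right halves of $[a,b]$, respectively.
- *Test.* Draw a fair sign $s$. If $s=1$, create a task on $B_2$ with interval $[a,b]$, and put $T_i=b$ on $B_3\cup B_4$. If $s=-1$, put $T_i=a$ on $B_2\cup B_3$, and create a task on $B_4$ with interval $[a,b]$.

By induction, the design is nondecreasing on each task and takes its values in $[a,b]$. The choice of operation will depend only on the level. Hence the set of tests, labelled by segment, level and interval, is nonrandom. All signs and window positions can therefore be drawn in advance, independently.

Write $\bar Y_B$ and $\bar\epsilon_B$ for averages over $B$. For either value of $s$, a test yields the statistic
$$W=s(2\bar Y_{B_3}-\bar Y_{B_1}-\bar Y_{B_5})=r(b)-r(a)+s\,\delta_j(u). \tag{2.1}$$
Here $u$ is the first index of the block and $\delta_j(u)=2\bar\epsilon_{B_3}-\bar\epsilon_{B_1}-\bar\epsilon_{B_5}$. We define $\delta_j(u)$ for all integers $u$ by extending the errors of the segment by zero.

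Condition on $\epsilon$. The position $u$ of a test depends only on the window position and on signs of higher levels. Given two different tests, take one whose level is not larger than that of the other. Its sign is independent of both positions and of the other sign. So the terms $s\delta_j(u)$ of different tests are orthogonal.

Moreover, given all signs, $u$ is uniform on at least $N/2$ integers. Hence
$$E[\delta_j(u)^2\mid\epsilon]\le\frac2N\sum_{u'\in\mathbb Z}\delta_j(u')^2 .$$
Consider any nonrandom family of tests containing at most one test of each level in each segment. Orthogonality, Lemma A.2 of the Appendix and (1.1) give
$$E\Big(\sum s\,\delta_j(u)\Big)^2\le\frac{400}N\,E\sum_{i=1}^n\epsilon_i^2\le800\,\ell\sigma^2, \tag{2.2}$$
where the sum on the left is over the family.

*Step 2. Three designs.* Let $D=2^K$ and let $p\ge1$ be an integer. We construct statistics $Z_0,\dots,Z_D$ and write $e_k=Z_k-r(k/D)$.

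*Design A* requires $M=5^{K(p+1)}\le N/2$. The window is a single task with interval $[0,1]$. Starting at the top level, apply one split followed by $p$ tests, and repeat this $K$ times. Every dyadic interval of length $2^{-1},\dots,2^{-K}$ is then tested $p$ times in each segment. Estimate the increment of $r$ over it by the average of these $p\ell$ statistics (2.1).

For $0<k<D$, the interval $[0,k/D]$ is a union of nonoverlapping dyadic intervals of different lengths. Let $Z_k$ be the sum of their estimated increments, and put $Z_0=Z_D=0$. Intervals of different lengths are tested at different levels, and $r(0)=r(1)=0$. Thus (2.2) gives
$$\max_kE|e_k|\le\frac{30\sigma}{p\sqrt\ell}. \tag{2.3}$$

*Design B* requires $M=D5^p\le N/2$. The window consists of $D$ consecutive tasks of level $p$, with intervals $[(k-1)/D,k/D]$, $k=1,\dots,D$. Only tests are used. Put $Z_0=0$, and let $Z_k-Z_{k-1}$ be the average of the $p\ell$ statistics for the $k$-th interval. By (2.2),
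$$\max_kE|e_k-e_{k-1}|\le\frac{30\sigma}{p\sqrt\ell}. \tag{2.4}$$

*Design C* uses random cyclic shifts instead of staircases. It requires $\ell'=\lfloor\ell/2\rfloor\ge1$ and $g=\lfloor n/(\ell'D)\rfloor\ge1$. Form $\ell'$ consecutive cycles, each consisting of $D$ consecutive groups of $g$ indices, and put $T_i=1$ for the remaining indices. In each cycle draw an independent shift $z$, uniform on $\{0,\dots,D-1\}$, and measure the $k$-th group at $((k+z)\bmod D)/D$. This makes at most $2\ell'\le\ell$ passes.

For $k<D$, let $Z_k$ be the mean response at $k/D$ minus the mean response at $0$, and put $Z_D=0$. Given $\epsilon$, the errors contributed by the cycles are independent and centred, because each grid point receives a uniformly chosen group. The second moment of each contribution is at most $4/(gD)$ times the sum of $\epsilon_i^2$ over its cycle. Since $\ell'gD\ge n/2$ and $\ell'\ge\ell/3$, we get $Ee_k^2\le8\sigma^2/\ell'$, and so
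$$\max_kE|e_k|\le5\sigma/\sqrt\ell. \tag{2.5}$$

*Step 3. The upper bounds.* Fix $\kappa\in(0,1/25)$ such that $x\ge8\sqrt x\log(e+x)$ whenever $x\ge1/\kappa$. It suffices to treat $\ell\le\kappa\ell_n$. Indeed, $\mathcal M_q$ is nonincreasing in $\ell$, and at $\ell=\lfloor\kappa\ell_n\rfloor$ we have $\rho_q\le Cn^{-(m-q)/(2m+1)}$.

We shall use the fact that
$$\sqrt\ell\,\Lambda\ge c\log n, \tag{2.6}$$
which follows by considering $\ell\le\sqrt{\ell_n}$ and $\ell>\sqrt{\ell_n}$ separately. In each case below $D\to\infty$ uniformly in $\ell$, so Lemma A.1 applies.

Let $q=0$ and $\ell\le n^{1/10}$. Use Design A with
$$K=\lceil m^{-1}\log_2(\sqrt\ell\log n)\rceil,\qquad p=\lfloor K^{-1}\log_5(N/2)\rfloor-1 .$$
For large $n$ we have $K^{-1}\log_5(N/2)\ge4$, and hence $p\ge(2K)^{-1}\log_5(N/2)$. By (2.3) and Lemma A.1,
$$\mathcal M_0(n,\ell)\le C_0\,\frac\sigma m\,\frac{\log(\ell\log n)}{\sqrt\ell\log n}+\frac{C}{\sqrt\ell\log n}, \tag{2.7}$$
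where $C_0$ is an absolute constant.

Let $q=0$ and $n^{1/10}<\ell\le\kappa\ell_n$. Use Design C with $\ell^{1/(2m)}\le D<2\ell^{1/(2m)}$. It is admissible because $\ell'D\le\ell^{1+1/(2m)}\le n$. By (2.5) and Lemma A.1, the risk is at most $C/\sqrt\ell\le C\rho_0$.

Let $q\ge1$ and put $x=\ell_n/\ell\ge1/\kappa$. Use Design B with
$$(\sqrt\ell\Lambda)^{1/m}\le D<2(\sqrt\ell\Lambda)^{1/m},\qquad p=\lfloor\log_5\sqrt x\rfloor\ge c\Lambda .$$
It is admissible because
$$\frac N{2D}\ge\frac{x^{1+1/(2m)}}{8\Lambda^{1/m}}\ge\frac x{8\Lambda}\ge\sqrt x\ge5^p .$$
By (2.4) and Lemma A.1, the risk is at most
$$C\{D^q/(\sqrt\ell\Lambda)+D^{q-m}\}\le C(\sqrt\ell\Lambda)^{-(1-q/m)}\le C\rho_q .$$

*Step 4. The lower bounds.* For an integer $J\ge0$ and independent standard normal variables $\xi_{j,k}$, define
$$\zeta_i=\frac\sigma{\sqrt{J+1}}\sum_{j=0}^J\xi_{j,\lfloor(i-1)/2^j\rfloor},\qquad\epsilon_i=\zeta_i-\bar\zeta, \tag{2.8}$$
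where $\bar\zeta=n^{-1}\sum_i\zeta_i$. These errors are centred Gaussian, sum to zero and satisfy (1.1). We apply Lemma A.4, whose notation we use, in three ways. Its condition $hD_0\ge4^{q+1}$ holds in each case for large $n$.

(a) Take $J=0$, $D_0=\lceil n^{1/(2m+1)}\rceil$ and $D=2D_0$. Then $h\ge\log2$ and $Q=n/D_0$. The risk is at least $cn^{-(m-q)/(2m+1)}$.

(b) For $q=0$ put $y=\sqrt\ell\log n$. Take $J=\lceil\log_2n\rceil$, $D_0=1$ and $D=\lfloor y^{1/(2m)}\rfloor$. Then $Q\le(J+1)^2\ell\le4y^2$ and
$$(2m)^{-1}\log y\le h\le1+\log y .$$
Since $D^{-m}\ge y^{-1/2}$ and $y\ge\log n$, the minimum in Lemma A.4 is at least $c_1\sigma\sqrt h/(2y)$ for large $n$. The risk is therefore at least
$$c_0\,\frac\sigma m\,\frac{\log(\ell\log n)}{\sqrt\ell\log n}, \tag{2.9}$$
where $c_0>0$ is an absolute constant.

(c) For $q\ge1$ and $\ell\le\ell_n$, take $D_0=\lceil(\sqrt\ell\Lambda)^{1/m}\rceil$, which is large by (2.6), and $D=2D_0$. Let $J\ge0$ be the least integer with $2^J\ell D_0\ge n$. Since $n/(\ell D_0)\le(\ell_n/\ell)^{3/2}$, we have $J+1\le C\Lambda$ and
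$$Q\le(J+1)^2\ell\le C\Lambda^2\ell .$$
The risk is at least $c(\sqrt\ell\Lambda)^{-(1-q/m)}$.

For $q=0$, (a) and (b) give the assertion. For $q\ge1$, (a) and (c) give it when $\ell\le\ell_n$, and (a) alone gives it when $\ell>\ell_n$. □

For a single pass, the smoothness affects the constant rather than the rate.

**COROLLARY 2.1.** (i) *There are absolute constants $c_0,C_0>0$ such that, for all fixed $m,L,S,\sigma$,*
$$c_0\frac\sigma m\le\liminf_{n\to\infty}\frac{\log n}{\log\log n}\mathcal M_0(n,1)\le\limsup_{n\to\infty}\frac{\log n}{\log\log n}\mathcal M_0(n,1)\le C_0\frac\sigma m .$$
*For $1\le q\le m-1$, $\mathcal M_q(n,1)$ is of exact order $(\log n)^{-(m-q)/m}$.*

(ii) *For each $0\le q\le m-1$ and each sequence $\ell=\ell(n)$,*
$$\mathcal M_q(n,\ell)=O(n^{-(m-q)/(2m+1)})\quad\text{if and only if}\quad\liminf_{n\to\infty}\ell/\ell_n>0 .$$

**PROOF.** Part (i) follows from (2.7), (2.9) and Theorem 2.1. Sufficiency in (ii) is immediate from the theorem.

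For necessity with $q\ge1$, the stated rate forces $\sqrt{\ell_n/\ell}=O(\log(e+\ell_n/\ell))$, so $\ell_n/\ell$ is bounded. With $q=0$ it first forces $\ell\ge c\ell_n/\log^2n$. Then $\log(\ell\log n)\ge c\log n$, and hence $\ell\ge c\ell_n$. □

Substantial randomization is necessary even for consistency. The next statement covers all nonrandom designs, with any number of passes. It also covers the ordered uniform sample, for which $\sum_i\operatorname{Var}T_i=n/(6n+6)$.

**PROPOSITION 2.1.** *Suppose that $\sum_i\operatorname{Var}T_i\le B$. Then every estimator of $r^{(q)}$, $0\le q\le m-1$, has maximal $L_1$-risk at least $c(m,L,S,\sigma,B)>0$. This holds already over centred errors satisfying* (1.1) *and $\sum_{i<j}\sigma_{ij}\le0$.*

**PROOF.** Fix a two-dimensional space of $C^\infty$ functions with compact support in $(0,1)$. It contains an $f$ with $\sum_if(ET_i)=0$ and $\|f^{(q)}\|_1=\gamma$. By equivalence of norms, a small $\gamma=\gamma(m,L,S,\sigma,B)>0$ ensures that
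$$f\in\mathcal R^m(L,S),\qquad\sup|f|\le\sigma/2,\qquad B\sup|f'|^2\le\sigma^2/4 .$$
Let $\eta$ be a fair sign, and let $\xi_i$ be independent $N(0,\sigma^2/2)$ variables, independent of $\eta$. Compare the model $r=0$, $\epsilon_i=\eta f(ET_i)+\xi_i$ with the mixture $r=\eta f$, $\epsilon_i=\xi_i$. Both error laws are of the required kind.

The Kullback–Leibler divergence between the two laws of $(\eta,U,Y)$ is
$$\sigma^{-2}\sum_iE\{f(T_i)-f(ET_i)\}^2\le1/4 .$$
Their total variation distance is thus less than $1/2$. Since $\|\hat r_q\|_1+\|\hat r_q-\eta f^{(q)}\|_1\ge\gamma$, the two risks add up to at least $\gamma/2$. □

*Remark 2.1.* The upper bounds need no condition on $E\epsilon_i$ or on $\sum_{i<j}\sigma_{ij}$, because the designs compare readings and the boundary values fix the level of $r$. They do need the errors to be attached to the order of the readings and independent of the design, as in Gajek and Kałuszka (1992). The estimators are not the minimum distance estimators of that paper. The exact constant in Corollary 2.1(i) is not determined here.

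*Remark 2.2.* The lower bound of Theorem 2.1 persists when $T_i$ may depend on $Y_1,\dots,Y_{i-1}$, provided that the errors are drawn in advance and (1.2) holds almost surely. In the proof of Lemma A.4, condition the Gaussian vector $(\theta,\epsilon)$ successively on $Y_1,\dots,Y_n$. The posterior of $\theta$ is then Gaussian, with the same covariance as for a fixed design equal to the realized one. Nothing else about the design is used.

## Appendix

**LEMMA A.1.** *Let $d$ be the least power of two with $d\ge2m^2$, and let $D\ge d$ be a power of two. Given statistics $Z_0,\dots,Z_D$, put $e_k=Z_k-r(k/D)$. There are estimators, linear in the $Z_k$, such that for $r\in\mathcal R^m(L,S)$*
$$E\|\hat r_0-r\|_1\le2\max_kE|e_k|+C_mSD^{-m},$$
$$E\|\hat r_q-r^{(q)}\|_1\le C_mD^q\max_kE|e_k-e_{k-1}|+C_mSD^{q-m},\qquad1\le q\le m-1 .$$

**PROOF.** Divide $[0,1]$ into intervals $I$ of length $d/D$. For a polynomial $P$ of degree less than $m$, Markov's inequality gives
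$$\sup_I|P'|\le2m^2|I|^{-1}\sup_I|P|\le D\sup_I|P| .$$
Every point of $I$ lies within $1/(2D)$ of a grid point in $I$. Consequently
$$\sup_I|P^{(q)}|\le2D^q\max_{k/D\in I}|P(k/D)|,\qquad0\le q\le m-1 .$$
By the Hahn–Banach theorem, for each $x\in I$ there are weights $w_k(x)$, indexed by $k/D\in I$, such that
$$\sum_k|w_k(x)|\le2D^q,\qquad\sum_kw_k(x)P(k/D)=P^{(q)}(x)$$
for all such $P$. To ensure measurability, choose the weights of least Euclidean norm with these properties. Put $\hat r_q(x)=\sum_kw_k(x)Z_k$.

Let $P$ be the Taylor polynomial of $r$ of degree $m-1$ at the left end of $I$. For $0\le j\le m-1$ we have $\sup_I|r^{(j)}-P^{(j)}|\le|I|^{m-1-j}\int_I|r^{(m)}|$. Hence
$$\Big|\sum_kw_k(x)r(k/D)-r^{(q)}(x)\Big|\le C_mD^{q+1-m}\int_I|r^{(m)}| .$$
Integrating over $I$ and summing gives the terms containing $S$.

The remaining error is $\sum_kw_k(x)e_k$, and for $q=0$ the claim follows. For $q\ge1$ the weights sum to zero, so we may subtract from each $e_k$ the error at the left end of $I$. Each resulting difference is a sum of at most $d$ consecutive increments of $(e_k)$. □

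**LEMMA A.2.** *Let $(\epsilon_i)_{i\in\mathbb Z}$ be a finitely supported real sequence, and let $\delta_j(u)$ be as in* (2.1). *Then*
$$\sum_{j\ge1}\sum_{u\in\mathbb Z}\delta_j(u)^2\le200\sum_i\epsilon_i^2 .$$

**PROOF.** Put $\tau=5^{j-1}$. The map $\epsilon\mapsto\delta_j$ is a convolution. For $0<|\omega|\le\pi$ its multiplier has modulus
$$4\sin^2(\tau\omega)\left|\frac{\sin(\tau\omega/2)}{\tau\sin(\omega/2)}\right|\le4\min\Big\{(\tau\omega)^2,\frac\pi{\tau|\omega|}\Big\}.$$
Sum the squares separately over $\tau|\omega|\le1$ and $\tau|\omega|>1$. The total is at most
$$16\{(1-5^{-4})^{-1}+\pi^2(1-5^{-2})^{-1}\}<200 .$$
Parseval's identity completes the proof. □

**LEMMA A.3.** *Let $\Gamma$ be the covariance matrix of $\zeta$ in* (2.8). *Suppose that for all $t,t'\in[0,1]$*
$$\int_0^1g_x(t)^2dx\le A_1,\qquad\int_0^1\{g_x(t)-g_x(t')\}^2dx\le A_2|t-t'| .$$
*Then, for every $T\in[0,1]^n$, the vectors $g_x(T)=(g_x(T_i))_{i\le n}$ satisfy*
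$$\int_0^1g_x(T)^\top\Gamma^{-1}g_x(T)\,dx\le\frac{J+1}{\sigma^2}\big\{\lceil n/2^J\rceil A_1+JA_2V(T)\big\}.$$

**PROOF.** Write $\zeta=\sigma(J+1)^{-1/2}G\xi$. The matrix $G$ has full row rank because of the terms with $j=0$. If $y=Gz$, then
$$y^\top\Gamma^{-1}y=\frac{J+1}{\sigma^2}z^\top G^\top(GG^\top)^{-1}Gz\le\frac{J+1}{\sigma^2}|z|^2 .$$
Given $y\in\mathbb R^n$, define, for those $k\ge0$ for which the indices do not exceed $n$,
$$z_{J,k}=y_{k2^J+1},\qquad z_{j,k}=y_{k2^j+1}-y_{\lfloor k/2\rfloor2^{j+1}+1}\quad(j<J).$$
Telescoping shows that $y=Gz$.

Take $y=g_x(T)$ and integrate $|z|^2$ over $x$. Level $J$ contributes at most $\lceil n/2^J\rceil A_1$. At a level $j<J$ only odd $k$ contribute, and the corresponding ranges of indices do not overlap. Each such level therefore contributes at most $A_2V(T)$. □

**LEMMA A.4.** *Let $0\le q\le m-1$, and let $1\le D_0\le D$ be integers such that either $q=0$ or $D\le2D_0$. Put*
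$$h=\sum_{\nu=D_0}^D\frac1\nu,\qquad Q=(J+1)\Big\{\frac{\lceil n/2^J\rceil}{D_0}+J\ell\Big\},$$
*and assume that $hD_0\ge4^{q+1}$. If the errors are given by* (2.8) *and the design satisfies* (1.2), *then every estimator obeys*
$$\sup_{r\in\mathcal R^m(L,S)}E\|\hat r_q-r^{(q)}\|_1\ge\frac{D_0^q\sqrt h}{300}\min\big\{c_12^{-q}\sigma\sqrt{h/Q},\ c_2\min(L,S)D^{-m}\big\}.$$
*Here $c_1>0$ is absolute and $c_2>0$ depends only on $m$.*

**PROOF.** Denote the minimum by $\alpha$. Fix a $C^\infty$ function $\chi$ with compact support in $(0,1)$ such that $0\le\chi\le1$ and $\chi=1$ on $I_0=[1/4,3/4]$. Give $r$ the prior
$$r(t)=\alpha\,\psi(t)^\top\theta,\qquad\psi(t)=\chi(t)\big(\nu^{-1/2}\cos2\pi\nu t,\ \nu^{-1/2}\sin2\pi\nu t\big)_{\nu=D_0}^D ,$$
where $\theta$ is standard normal and independent of $(U,\zeta)$.

By Leibniz's rule,
$$E\|r^{(m)}\|_1\le C_m\alpha\Big(\sum_{\nu\le D}\nu^{2m-1}\Big)^{1/2}\le C_m\alpha D^m .$$
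The boundary conditions imply $\sup|r|\le\|r^{(m)}\|_1$. For small $c_2$, Markov's inequality thus gives
$$P\{r\notin\mathcal R^m(L,S)\}\le1/26. \tag{A.1}$$

Put $\lambda_\nu=(2\pi\nu)^{2q}$ and $\lambda=\lambda_{D_0}$, so that $\lambda\le\lambda_\nu\le4^q\lambda$ for $D_0\le\nu\le D$. For $x\in[0,1]$ let
$$\phi(x)=\Big((\lambda_\nu/\nu)^{1/2}\cos(2\pi\nu x+q\pi/2),\ (\lambda_\nu/\nu)^{1/2}\sin(2\pi\nu x+q\pi/2)\Big)_{\nu=D_0}^D .$$
Then $r^{(q)}(x)=\alpha\phi(x)^\top\theta$ on $I_0$, and
$$|\phi(x)|^2=H:=\sum_\nu\lambda_\nu/\nu\ge\lambda h .$$

Condition on $U$. Let $\Psi$ be the matrix with rows $\psi(T_i)^\top$, and put $X=\alpha\Psi\theta+\zeta$. The covariance of $\theta$ given $X$ is
$$\Pi=(I+\alpha^2\Psi^\top\Gamma^{-1}\Psi)^{-1}\succeq I-\alpha^2\Psi^\top\Gamma^{-1}\Psi .$$
Conditioning also on the scalar $\bar\zeta$ reduces this covariance to $\Pi-ww^\top$ for some vector $w$. Since $ww^\top\preceq\Pi\preceq I$, we have $|w|\le1$.

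The data $Y$ are a linear function of $(X,\bar\zeta)$. So the posterior of $\theta$ given $Y$ is Gaussian, with covariance between $\Pi-ww^\top$ and $I$. For $x\in I_0$, the posterior variance $v(x)$ of $r^{(q)}(x)$ therefore satisfies
$$\alpha^2\big\{H-\alpha^2g_x(T)^\top\Gamma^{-1}g_x(T)-(w^\top\phi(x))^2\big\}\le v(x)\le\alpha^2H, \tag{A.2}$$
where
$$g_x(t)=\psi(t)^\top\phi(x)=\chi(t)\sum_\nu\nu^{-1}\lambda_\nu^{1/2}\cos\{2\pi\nu(x-t)+q\pi/2\}.$$

We now estimate the two subtracted terms. Parseval's identity in $x$ gives $\int_0^1g_x(t)^2dx\le4^q\lambda/D_0$. It also gives, with absolute constants $C$ and $C'$,
$$\int_0^1\{g_x(t)-g_x(t')\}^2dx=\frac12\sum_\nu\frac{\lambda_\nu}{\nu^2}\big|\chi(t)e^{2\pi\mathrm i\nu t}-\chi(t')e^{2\pi\mathrm i\nu t'}\big|^2
\le C4^q\lambda\sum_{\nu\ge1}\min(\nu^{-2},|t-t'|^2)\le C'4^q\lambda|t-t'| .$$
By Lemma A.3 and (1.2), for a sufficiently small absolute $c_1$,
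$$\alpha^2\int_0^1g_x(T)^\top\Gamma^{-1}g_x(T)\,dx\le C''\alpha^24^q\lambda Q/\sigma^2\le C''c_1^2\lambda h\le H/8 .$$
By orthogonality and the assumption on $hD_0$,
$$\int_0^1(w^\top\phi(x))^2dx\le\frac{4^q\lambda}{2D_0}\le\frac{\lambda h}8\le\frac H8 .$$
Integrating (A.2) over $I_0$ yields $\int_{I_0}v\ge\alpha^2H/4$. Together with the upper bound in (A.2), this gives
$$\int_{I_0}\sqrt v\ge\alpha\sqrt H/4. \tag{A.3}$$

It remains to pass from the posterior variance to the loss. Let $\Delta$ be $r^{(q)}$ minus its posterior mean, and let $\|\cdot\|$ denote the norm of $L_1(I_0)$. Given $(U,Y)$, the process $\Delta$ is centred Gaussian, and so
$$E\|\Delta\|=\sqrt{2/\pi}\int_{I_0}\sqrt v,\qquad E\|\Delta\|^2\le\Big(\int_{I_0}\sqrt v\Big)^2 .$$
By the Paley–Zygmund inequality and (A.3), $\|\Delta\|\ge\alpha\sqrt H/11$ with conditional probability at least $1/(2\pi)$.

For every function $f$ we have $\max(\|f+\Delta\|,\|f-\Delta\|)\ge\|\Delta\|$. Since $\Delta$ is symmetric, any estimator satisfies
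$$P\{\|\hat r_q-r^{(q)}\|_1\ge\alpha\sqrt H/11\}\ge1/(4\pi)>1/13 .$$
By (A.1), this event occurs together with $r\in\mathcal R^m(L,S)$ with probability at least $1/26$. The maximal risk is thus at least $\alpha\sqrt H/286$. Finally, $\sqrt H\ge D_0^q\sqrt h$. □
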